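# The Price of Approximating the Travelling Salesperson's Backbone

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilby, Slaney and Walsh proved that, unless P = NP, no polynomial time procedure can return a fixed fraction of the backbone of a travelling salesperson problem while returning fewer false edges than true ones. We determine, up to an absolute constant factor, how many edges a randomized procedure needs. Fix α and δ, and consider problems with n cities whose backbone is non-empty and has at least (1 − δ)n edges. To return a fraction α of the backbone in polynomial time, a procedure must return Ω(α(α + δ)n²) edges, even under the triangle inequality. This assumes P ≠ NP for deterministic procedures and NP ≠ RP for randomized ones. We give a randomized polynomial time procedure that matches the bound in expectation. Under the same assumptions, we cannot efficiently find a tour guaranteed to share more than O(√n) edges with a unique optimal tour.

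## 1 Introduction

A solver for an optimization problem benefits from knowing which decisions are common to all optimal solutions. These decisions form the backbone [Slaney and Walsh, 2001]. For the symmetric travelling salesperson problem (TSP), even an approximation to the backbone is hard to find. Theorem 2 of [Kilby et al., 2005] shows that, unless P = NP, no polynomial time procedure returns a fixed fraction of the backbone if most of the edges it returns must be correct. This leaves a wide gap. A list with ten false edges for each true one would still be useful, whilst blind guessing needs a quadratic number of edges.

In this paper, we close the gap up to a constant factor. Unless P = NP, a quadratic number of edges is needed for any fixed fraction α of the backbone, even if the optimal tour is unique. The same holds for randomized procedures unless NP = RP. Blind guessing is nevertheless not the best we can do. When the optimal tour is unique, it uses about αn²/2 edges, whereas our lower bound is of order α²n². We give a randomized procedure, polynomial for each fixed α, that attains this smaller order in expectation. Theorem 3 gives the matching bounds for backbones of all densities.

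## 2 Backbones

A TSP problem has n cities and symmetric non-negative integer distances c(u, v), written in binary. It is *metric* if the triangle inequality holds. Its *backbone* B is the intersection of the edge sets of its optimal tours.

An approximation procedure returns a set F of edges. We say that it *returns at most m edges and at least h backbone edges* on a class of problems if |F| ≤ m and |F ∩ B| ≥ h on every problem in the class with n sufficiently large. For a randomized procedure, we require these inequalities only in expectation.

We use two standard transformations. First, adding the largest distance to every distance makes a problem metric without changing its optimal tours. Second, we can *break ties*. Number the N edges from 0, multiply all distances by 2^N, and add 2^i to the ith edge. The new problem has a unique optimal tour. This tour was optimal before, so it contains the old backbone.

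## 3 Planting a Backbone

We first build problems with many disjoint possibilities for the backbone. The possibility that occurs is selected by a model of a Boolean formula. For a satisfiable formula φ in t variables, let w* ∈ 𝔽₂^t denote its lexicographically least model.

**Lemma 1** *There is an integer C₀ with the following property. Let k ≥ 4 be a power of two, b ≥ 1 and n ≥ b + C₀k. There are q = 2^r pairwise disjoint sets Z_σ (σ ∈ 𝔽₂^r), each of b edges on n cities, where*

max(k/2, k²/(4b)) ≤ q ≤ k².

*For any formula φ of length at most √k and any matrix A ∈ 𝔽₂^{r×t}, there is a metric problem on these cities whose backbone is exactly Z_{Aw\*} if φ is satisfiable. The sets and the problem can be built in time polynomial in n.*

**Proof:** The problem consists of a pool of cities, which carries the backbone, and gadgets which control the pool.

*The pool.* Let β = ⌈(b + 1)/2⌉ and β′ = ⌊(b + 1)/2⌋. The pool has black cities x₁, …, x_{β+k} and white cities y₁, …, y_{β′+k}. If necessary, we add one more white city so that the size of the pool has the parity of n. For 0 ≤ i, j < k, let Z(i, j) be the path formed by the first b edges of

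x_{i+1}, y_{j+1}, x_{i+2}, y_{j+2}, ….

Let λ be the least power of two with λ ≥ β, so λ < 2b. The sets Z_σ are the paths Z(i, j) in which i is a multiple of λ and j is even. The index σ lists the free binary digits of i and j. Thus q = max(1, k/λ)·k/2, which lies in the stated range.

Two of these paths with different i have no black city in common. On any edge of Z(i, j), the white index minus the black index is j − i or j − i − 1. Hence two with the same i and different j have no edge in common either.

Call a pool city *marginal* if some Z(i, j) misses it. There are at most 4k marginal cities.

*The constraints.* Take a circuit with input w that computes φ(w) and, for each marginal city v, a bit s_v that is true iff Z_{Aw} misses v. This needs only O(k) gates. Computing φ(w) and Aw takes O(√k log k) gates. A decoder followed by a chain of disjunctions gives all the bits [i < a] and [j < a], for 1 ≤ a ≤ k, with O(k) gates. Each s_v depends on at most two of these bits.

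We may assume that each gate is a conjunction of two literals. Write R(…) for the constraint that exactly one of the listed literals is true. Replace a gate g = ℓ ∧ ℓ′ by

R(g, g₁, ¬ℓ), R(g, g₂, ¬ℓ′), R(g₂, g₃, ℓ),

where g₁, g₂, g₃ are new variables. For any values of ℓ and ℓ′, these constraints have exactly one solution, and in it g = ℓ ∧ ℓ′. Add a one-literal constraint making φ(w) true. Add R(z, ¬z) for every variable z, and a separate constraint R(s_v, ¬s_v) for every marginal city v. There are O(k) constraints, and their solutions correspond one to one with the models of φ.

*The gadgets.* We next build a directed graph. It has a sequence of *junction* nodes J₀, …, J_L. Between consecutive junctions lies a *stage*, and there is one stage for each variable and each constraint. A stage consists of alternative *routes* from its first junction to its second. The stage of a variable z has two routes, labelled z and ¬z. The stage of a constraint has one route for each of its literals.

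For each occurrence of a literal ℓ in a constraint, we add a *tie*. This consists of three nodes with arcs

a ⇄ a′ ⇄ a″.

The route of that occurrence enters the tie at a and leaves at a″. The variable route labelled ¬ℓ enters at a″ and leaves at a. A route passes through its ties in series, in any fixed order.

We connect this graph to the pool in three ways:

- In the constraint added for a marginal city v, the last arc of the route of s_v is subdivided by v. We call this the *detour* through v.
- There are arcs from J_L to all black cities.
- There are arcs to J₀ from all pool cities of the colour on which the paths Z(i, j) end.

Now replace each node outside the pool by a *cluster* of cities. A cluster is a copy of K_{2,2} whose two sides are called entries and exits. An arc is represented by all edges from an exit of its tail to an entry of its head. A pool city serves as its own entry and exit. For a suitable C₀, there are at most b + C₀k cities so far. We reach exactly n by enlarging one cluster to some K_{d,d}.

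*The distances.* The *permitted* edges are the edges of the clusters, the edges representing arcs, and all edges between a black and a white city.

For the purpose of the next definition, regard J_L as a white city of index 0. Regard J₀ as a city of index n, opposite in colour to the pool cities with arcs to it. The *pool edges* are the edges between black and white pool cities, together with the edges representing arcs out of J_L or into J₀.

We choose distances so that an optimal tour minimizes the following quantities, in decreasing order of priority.

1. The number of its edges that are not permitted.
2. The sum, over clusters, of the number of its edges leaving the cluster.
3. The sum of 2^{t−h} over its edges that represent the first arc of a variable route labelled with an input w_h.
4. The sum, over its pool edges, of the squared difference between the indices of the two ends.

Each quantity is a sum of non-negative integer edge weights. We can therefore combine them using multipliers with polynomially many bits. Finally, we make the problem metric.

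*The optimal tours.* Every model w gives a tour. It runs from J₀ to J_L along the routes of true literals, visiting every tie once and collecting the pool cities missed by Z_{Aw}. It then follows Z_{Aw} and returns to J₀. This tour uses only permitted edges and has exactly two edges leaving each cluster. Every optimal tour must therefore have both properties.

Consider any tour with these properties. Within a cluster it is a Hamiltonian path of a balanced bipartite graph, so it has one end at an entry and one at an exit. Each node outside the pool thus has exactly one used incoming arc and one used outgoing arc.

Two opposite arcs of a tie cannot both be used, as they would close a subtour. Each tie is therefore traversed as a, a′, a″ or as a″, a′, a. In either case, one of its two routes both enters and leaves it, and the other does neither. It follows that a route without a detour is used entirely or not at all. A route with a detour has just one alternative, which has no detour. Its first and last arcs are each used exactly when that alternative is unused. So it too is used entirely or not at all.

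Exactly one route is thus used in every stage. The variable routes define an assignment. By the ties, a constraint route is used iff its literal is true. The assignment therefore satisfies all the constraints, and comes from a model w. In an optimal tour, the third quantity forces w = w*.

The pool edges of an optimal tour now have prescribed degrees: two at each city of Z_{Aw*}, one at J_L and J₀, and zero elsewhere. Consider all black–white multigraphs with these degrees. Suppose one contains a *crossing*, that is, edges x_a y_{d′} and x_{a′} y_d with a < a′ and d < d′. Replacing them by x_a y_d and x_{a′} y_{d′} reduces the fourth quantity by 2(a′ − a)(d′ − d).

A multigraph without crossings is determined by its degrees. Indeed, its lowest black and lowest white vertices of positive degree must be adjacent, and we can delete that edge and repeat. The path from J_L along Z_{Aw*} to J₀ has no crossing, so it is the unique minimizer. Hence the edges of an optimal tour with both ends in the pool are exactly Z_{Aw*}.

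Finally, we may enter a cluster at any entry and leave at any exit, at no change in cost. We can avoid an edge leaving a cluster by changing the entry or exit. We can avoid an edge within a cluster by entering at one of its ends and leaving at the other. No edge touching a cluster is therefore in the backbone. ∎

## 4 Approximating the Backbone

### 4.1 Recovering a model

A set of m edges meets the average Z_σ in at most m/q edges. We show that doing twice as well on the right Z_σ is enough to solve satisfiability.

**Lemma 2** *Suppose that from any formula φ we can compute in polynomial time a number m ≥ 1, an explicit set of N edges, and q = 2^r ≥ 2 disjoint non-empty subsets Z_σ of it. Suppose a polynomial time algorithm, given a satisfiable φ and any A ∈ 𝔽₂^{r×t}, returns a set F with*

|F| ≤ m and |F ∩ Z_{Aw*}| ≥ 2m/q.

*Then P = NP. If the algorithm is randomized and the inequalities hold in expectation, then NP = RP.*

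**Proof:** In the deterministic case, call σ *listed* if |F ∩ Z_σ| ≥ 2m/q. At most q/2 values are listed, and Aw* is one of them.

For h = 0, …, t, we maintain a set X of fewer than q strings of length h that includes the prefix of w*. To increase h, we extend every string in both ways. We then prune X as follows until fewer than q strings remain.

Choose q members of X, and pad strings with zeros to length t. We build A one row at a time, with zeros outside the first h columns. Each row is to separate at least half of the pairs of chosen strings not yet separated. To find such a row, fix its coordinates in order. Choose the ith coordinate to separate at least half of those pairs whose last difference is at position i.

After r rows, at most (q − 1)/2 pairs remain unseparated. The chosen strings therefore have more than q/2 distinct images under A. Run the algorithm, and delete each x ∈ X for which Ax is not listed. This deletes at least one string, and never the prefix of w*.

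At the end, we accept iff X contains a model. We reject if the algorithm ever exceeds its time bound or returns more than m edges. This decides satisfiability with O(tq) calls.

In the randomized case, run the algorithm and pick one of the N edges uniformly. If it lies in F ∩ Z_σ for some σ, guess that σ. Otherwise guess uniformly. For every A, the guess equals Aw* with probability

p ≥ 1/q + (2m/q − m/q)/N ≥ 1/q + 1/(qN).

Given a uniform a ∈ 𝔽₂^t, choose a uniform non-zero u ∈ 𝔽₂^r, and then a uniform A subject to uᵀA = aᵀ. Overall, u and A are independent. Predict a·w* by u·σ, where σ is the guess. The prediction is right with probability

p + (1 − p)(q/2 − 1)/(q − 1) = 1/2 + (pq − 1)/(2(q − 1)) ≥ 1/2 + 1/(2qN),

where p is now averaged over A.

The theorem of [Goldreich and Levin, 1989] turns any predictor of a·w* with advantage ξ into a list that contains w* with probability at least 1/2. It uses time and calls polynomial in t and 1/ξ. Testing the members of this list puts satisfiability in RP. ∎

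### 4.2 Lower bounds

**Theorem 1** *There is an absolute constant C with the following property. Let ε > 0, and let b(n) and m(n) be positive integers computable in time polynomial in n. Unless P = NP, no deterministic polynomial time procedure returns at most m edges and*

*(a) at least Cmb/(n(n − b)) backbone edges on metric problems with |B| = b, where b ≤ n − n^ε; or*

*(b) at least C√m backbone edges on metric problems with a unique optimal tour, where m ≥ n^ε.*

*Unless NP = RP, no randomized polynomial time procedure does so.*

**Proof:** Let C = 64C₀², and suppose such a procedure exists. Given φ, we choose n polynomial in the length of φ. We take it large enough that the guarantee of the procedure applies and that the value of k below is at least max(4, |φ|²). The conditions involving ε make this possible.

For (a), let k be the largest power of two not exceeding (n − b)/C₀, and apply Lemma 1. Use q ≥ k/2 when b ≥ n/2, and q ≥ k²/(4b) when b < n/2. In both cases,

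q ≥ n(n − b)/(32C₀²b).

The procedure thus returns at least 2m/q edges of Z_{Aw*}, and Lemma 2 applies.

For (b), the guarantee implies C√m ≤ n. Let k be the least power of two with k ≥ √m, and put b = n − C₀k ≥ 1. Apply Lemma 1, break ties, and make the problem metric again. The unique optimal tour consists of Z_{Aw*} and C₀k < 2C₀√m other edges. Since q ≥ √m/2, the number of edges returned from Z_{Aw*} is at least

(C − 2C₀)√m ≥ 4√m ≥ 2m/q.

Lemma 2 applies again. ∎

Take b = 1 in part (a). Unless P = NP, a polynomial time procedure allowed ⌊n(n − 1)/C⌋ edges cannot be sure of returning even one backbone edge. On these problems, a majority-approximation in the sense of [Kilby et al., 2005] would have to return the backbone edge and nothing else. Their theorem thus remains true when Ω(n²) false edges are allowed for each true one.

Now take m = n in part (b). Under the same assumption, we cannot be sure of finding in polynomial time a tour that shares C√n edges with a unique optimal tour.

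Our reductions use distances with polynomially many bits. In part (a), polynomially bounded distances suffice if we assume NP ≠ RP. When φ has exactly one model, we can omit the third quantity in Lemma 1, and the other three need only polynomially bounded weights. The proof of Lemma 2 then finds that model. This implies NP = RP [Valiant and Vazirani, 1986].

## 5 Prices for an Optimal Tour

The square root in Theorem 1(b) is larger than the roughly 2m/n backbone edges found by blind guessing. We now show that it can be attained when m is any fixed fraction of n². The first step is to show that an optimal tour nearly has dual prices, like an optimal assignment.

In this section and the next, we break ties and let T be the unique optimal tour. We orient T, write τu for the successor of u, and put c(u, u) = 0. The triangle inequality is not needed.

### 5.1 Existence

**Lemma 3** *Fix ξ > 0, and let n be large. Let D be a directed graph without loops on a non-empty set X of cities, with all out-degrees at least ξn. Then there is a permutation π of the cities such that u ↦ τπu is a tour other than T, and (u, πu) ∈ D whenever πu ≠ u.*

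**Proof:** Choose a constant L with L(1 − ξ)^{L−1} ≤ 1/2, and draw L cities independently and uniformly from X. With probability at least 1/2, each has an out-neighbour among the others, and so the sample contains a directed cycle. Since |X| ≥ ξn, a union bound shows that, for some 2 ≤ ℓ ≤ L, there are Ω(n^ℓ) sequences of ℓ distinct cities that form a cycle of D.

A theorem of [Erdős, 1964] states that, for fixed ℓ, s and ζ > 0 and large n, every subset of {1, …, n}^ℓ of size at least ζn^ℓ contains a product of ℓ sets of size s. We therefore obtain sets Q₁, …, Q_ℓ of size ℓ + 1 such that D contains all arcs from Q_i to Q_{i+1}, with indices modulo ℓ. These sets are disjoint, as each sequence has distinct entries.

Walk once along T. Stop as soon as two cities of some unserved Q_i have been seen since the previous stop. Call this pair P_i, regard Q_i as served, and continue. Every other unserved set loses at most one city per stop, so all the sets are served. No chosen city is passed between the two cities of a pair.

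Delete the arc of T leaving each of the 2ℓ chosen cities. This leaves 2ℓ directed paths. Represent a path that starts in τP_i and ends in P_j by an arc from i to j + 1 in an auxiliary multigraph on ℓ vertices. Every vertex has in-degree and out-degree two. The path between the two cities of P_i gives an arc from i to i + 1, so the multigraph is connected.

An Euler circuit now orders the paths cyclically so that a path ending at u ∈ P_j is followed by a path starting at τu′ with u′ ∈ P_{j+1}. Put πu = u′, and let π fix all other cities. The resulting tour changes some directed arcs of T and keeps others. It is thus neither T nor its reverse. ∎

**Lemma 4** *Fix ξ > 0, and let n be large. There are real prices ψ(v) such that, for each city u, at most ξn cities v satisfy*

c(u, v) − ψ(v) ≤ c(u, τu) − ψ(τu).  (1)

**Proof:** Start with ψ = 0. While some u has more than ξn such cities, choose one such u and raise ψ(τu) by 1/(2n). Suppose this never stops, and let X be the set of cities chosen infinitely often.

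From some time on, only cities of X are chosen, and every price in τX exceeds every other price by more than the largest distance. From then on, (1) with u ∈ X implies v ∈ τX. Wait until every city of X has been chosen again.

Since u was last chosen, ψ(τu) has risen by just 1/(2n), and no price has fallen. Each u ∈ X therefore has at least ξn/2 cities u′ ∈ X, other than itself, with

c(u, τu′) − ψ(τu′) ≤ c(u, τu) − ψ(τu) + 1/(2n).

Apply Lemma 3 to these pairs (u, u′), and sum the inequalities over the cities moved by π. The prices cancel. We obtain a second tour at most 1/2 longer than T. As distances are integers, this contradicts the uniqueness of T. ∎

### 5.2 Enumeration

We cannot run this process without knowing T. However, a constant number of the prices is enough to describe a sparse graph containing most of T.

Let U and V be disjoint copies of the set of cities. From now on an *arc* is a member of U × V, so the arcs (u, τu) form a perfect matching. A *potential* is a real function p on U ∪ V. For an arc e = (u, v), we write ∇p(e) = p(v) − p(u), and we define

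G(p) = {e : c(e) < ∇p(e)}.

**Lemma 5** *Fix a rational 0 < η < 1, and let n be large. In polynomial time we can list graphs of the form G(p), each with at most ηn² arcs, such that one of them contains at least (1 − η)n arcs of T.*

**Proof:** Let s = ⌈2/η²⌉ and K = ⌈ηn⌉. Take a non-empty S ⊆ V of size at most s, and any real function ψ on S. For u ∈ U, define

p(u) = max_{v∈S} (ψ(v) − c(u, v)).

For v ∈ V, let p(v) be the Kth smallest of the n numbers p(u) + c(u, v). At most K − 1 arcs of G(p) enter each v, so |G(p)| ≤ ηn².

For a given S, the graph G(p) is determined by the signs of the expressions

ψ(v₁) − ψ(v₂) − c(u, v₁) + c(u′, v₂) + c(u, v) − c(u′, v),

where v₁, v₂ ∈ S, u, u′ ∈ U and v ∈ V. The signs with u = u′ determine where each maximum is attained. The others then order the numbers p(u) + c(u, v) for each v.

These are O(s²n³) affine functions of at most s variables. As s is fixed, they have polynomially many sign patterns. We can list a rational point for each pattern by adding the functions one at a time and using linear programming. Doing this for every S lists all the graphs that arise.

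It remains to show that one of them is good. Take ψ from Lemma 4 with ξ = η/(2s), and form S from s independent uniform draws. Call (u, v) *attractive* if ψ(v) − c(u, v) > p(u). By Lemma 4, an arc of T fails to be attractive with probability at most sξ = η/2.

A further uniform draw is strictly the best of s + 1 draws with probability at most 1/(s + 1). The expected number of attractive arcs is therefore at most n²/(s + 1). Hence the expected number of v entered by K or more attractive arcs is at most ηn/2. For any other v we have p(v) ≥ ψ(v), so all attractive arcs entering v lie in G(p).

In expectation, G(p) thus misses at most ηn arcs of T. Some S does at least this well. ∎

## 6 Approximation Methods

We do not know which graph in the list is the good one, and their union may contain nearly every arc. We show that large matchings in such graphs nevertheless cannot be spread evenly over the arcs. We need a fact about intervals.

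**Lemma 6** *Let z be a real function on U ∪ V, and let 1 ≤ K ≤ 2n. For x ∈ U ∪ V, let ρ(x) be the Kth smallest of the 2n numbers |z(x′) − z(x)|. Consider a set of arcs (u, v) with z(u) < z(v), such that no real number lies in more than ω of the intervals [z(u), z(v)). Call such an arc long if z(v) − z(u) ≥ max(ρ(u), ρ(v)). At most 10ωn/K of the arcs are long.*

**Proof:** Greedy colouring divides the intervals into at most ω families of disjoint intervals. Sort the 2n values of z, with multiplicity, and mark every Kth. There are at most 2n/K marks, and any closed interval containing K values contains a mark.

Let [a, a′) be the interval of a long arc, and let d = a′ − a. Both [a − d, a′] and [a, a′ + d] contain K values, and hence a mark. So either [a, a′] contains a mark, or it occupies at least a third of a gap between consecutive marks. Within a family, the first case occurs at most twice per mark, and the second at most three times per gap. Each family thus has at most 10n/K long arcs. ∎

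Fix a rational 0 < γ ≤ 1/3200, and put

η = γ², m = ⌈64000γ²n²⌉.

A *candidate* is a pair (p, M), where |G(p)| ≤ ηn² and M ⊆ G(p) is a matching with at least (1 − η)n arcs.

**Lemma 7** *For every finitely supported distribution on candidates (p, M), there is a set H of at most m arcs with E|H ∩ M| ≥ γn.*

**Proof:** Suppose not. Draw five independent candidates (p_i, M_i), for i = 0, …, 4. We will use candidates 1 to 4 to predict M₀. Each G(p_j) has at most m arcs, so

E|M_i ∩ G(p_j)| < γn for i ≠ j.  (2)

Let K = ⌈3200γn⌉ and z_{ij} = p_i − p_j. Let ρ_{ij} = ρ_{ji} be the function that Lemma 6 associates with z_{ij}.

*Few arcs are long.* Fix j ≥ 1, and write z = z_{0j}. Let I = M₀ ∖ G(p_j) and I′ = M_j ∖ G(p₀). On I we have ∇p₀ > c ≥ ∇p_j, so ∇z > 0. Similarly, ∇z < 0 on I′.

For a real θ, let U_θ and V_θ be the parts of U and V on which z > θ. An arc of I′ ending in V_θ starts in U_θ. Hence

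|V_θ| ≤ |U_θ| + n − |I′|.

At least |U_θ| − (n − |I|) arcs of I start in U_θ, and all of them end in V_θ. The number of arcs (u, v) ∈ I with z(u) ≤ θ < z(v) is therefore at most

ω_j = 2n − |I| − |I′|.

By (2), Eω_j ≤ 2(η + γ)n ≤ 4γn. Apply Lemma 6 for each of the four values of j. The expected total number of long arcs is at most 160γn²/K ≤ n/20.

*Many arcs survive.* Say that an index i *owns* a point x ∈ U ∪ V if i belongs to every pair {j, l} that maximizes ρ_{jl}(x) among the ten pairs. At most two indices own x. By symmetry, index 0 owns x with probability at most 2/5. In expectation it owns at most 4n/5 of the 2n points.

Discard an arc of M₀ if it lies in G(p_j) for some j ≥ 1, if it is long for some z_{0j}, or if it has an end owned by 0. The expected number of surviving arcs is at least

(1 − η)n − 4γn − n/20 − 4n/5 ≥ n/10.

*Surviving arcs are predictable.* For each point x, select the first pair {j, l} ⊆ {1, 2, 3, 4} that maximizes ρ_{jl}(x) among these six pairs. Put

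N(x) = {x′ : |z_{jl}(x′) − z_{jl}(x)| < ρ_{jl}(x)}.

This set has at most K − 1 members. Let H′ consist of the arcs that have one end x and the other end in N(x). Then |H′| ≤ 6400γn², and H′ depends only on candidates 1 to 4.

Let e be a surviving arc, and choose h ∈ {1, 2, 3, 4} to minimize ∇p_h(e). Since e is not long for z_{0h}, it has an end x with ∇z_{0h}(e) < ρ_{0h}(x). Let {j, l} be the pair selected for x. Since 0 does not own x, this pair is a maximizer among all ten pairs. Moreover, ∇p_j(e) and ∇p_l(e) both lie between ∇p_h(e) and ∇p₀(e). Therefore

|∇z_{jl}(e)| ≤ ∇z_{0h}(e) < ρ_{0h}(x) ≤ ρ_{jl}(x),

and so e ∈ H′.

As H′ is independent of M₀, some fixed value of H′ has E|H′ ∩ M₀| ≥ n/10. Let H consist of the m arcs of H′ most likely to lie in M₀, or all of H′ if it has fewer. Since m/|H′| ≥ 10γ, we get E|H ∩ M₀| ≥ γn. This is a contradiction. ∎

**Theorem 2** *Fix a rational 0 < γ ≤ 1/3200. For any TSP problem with n sufficiently large, we can compute in deterministic polynomial time edge weights g(e) ∈ [0, 1], of total at most ⌈64000γ²n²⌉, such that some optimal tour has weight at least γn.*

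**Proof:** Compute the list of Lemma 5, with one potential for each graph. Consider the finitely many candidates that use these potentials. For at least one of them, the matching consists of arcs of T.

By Lemma 7 and the minimax theorem, there is a distribution on sets H of at most m arcs such that E|H ∩ M| ≥ γn for every one of these candidates. Its marginal probabilities satisfy the linear system

0 ≤ f(e) ≤ 1 for every arc e,

Σ_e f(e) ≤ m,

Σ_{e∈M} f(e) ≥ γn for each of these candidates (p, M).

We can test the last group of inequalities, and find a violated one, in polynomial time. In each listed graph, we compute a matching of size ⌈(1 − η)n⌉ with least f-weight, if there is a matching of that size. The ellipsoid method therefore finds a solution f in polynomial time [Grötschel et al., 1988]. Give the edge uv the weight max(f(u, v), f(v, u)). The total weight is at most m, and T has weight at least γn. ∎

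## 7 Matching Bounds

We can now put the two halves together. In the following theorem, δ = 0 is the case of a unique optimal tour. The case δ = 1 allows any non-empty backbone, as in [Kilby et al., 2005].

**Theorem 3** *There are absolute constants κ₁, κ₂ > 0 with the following property. Fix rationals 0 < α ≤ 1 and 0 ≤ δ ≤ 1, and consider the TSP problems whose backbone B is non-empty and has at least (1 − δ)n edges.*

*(a) Unless P = NP, no deterministic polynomial time procedure returns at most κ₁α(α + δ)n² edges and at least α|B| backbone edges, even on the metric problems in this class. Unless NP = RP, no randomized one does so in expectation.*

*(b) A randomized polynomial time procedure returns, in expectation, at most κ₂α(α + δ)n² edges and at least α|B| backbone edges.*

**Proof:** For (a), the class includes all problems with a unique optimal tour. Theorem 1(b), with m = ⌊α²n²/C²⌋, rules out a procedure that returns at most α²n²/(2C²) edges.

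If δ > 0, also put b = max(1, ⌈(1 − δ)n⌉). For large n we have n − b ≥ δn/2. Theorem 1(a), with m = ⌊αδn²/(2C)⌋, rules out a procedure that returns at most αδn²/(4C) edges. Since max(α, δ) ≥ (α + δ)/2, we can take κ₁ = 1/(4C²).

For (b), first suppose α + δ > 1/6400. Return every edge with probability α. In expectation, this gives α|B| backbone edges and at most αn²/2 ≤ 3200α(α + δ)n² edges in all.

Otherwise, apply Theorem 2 with γ = 2(α + δ). An optimal tour has at most δn edges outside B, each of weight at most one. So B has weight at least (γ − δ)n ≥ (α + δ)n. Return each edge e with probability g(e)α/(α + δ). In expectation, this gives at least αn ≥ α|B| backbone edges and at most 256000α(α + δ)n² + 1 edges in all. ∎

## 8 Related Work

Kilby, Slaney and Walsh proved the hardness of sound approximation and of majority-approximation of the backbone [Kilby et al., 2005]. Our clusters serve the purpose of their backbone free connectors. Our ties are a version of the exclusive-or gadget of [Garey et al., 1976]. The use of binary weights to make an optimal tour select an extreme model goes back to [Papadimitriou, 1984; Krentel, 1988]. The uncrossing argument in the pool is the classical one for Monge matrices [Hoffman, 1963].

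Feige, Langberg and Nissim showed that, for many NP-complete problems, it is hard to get much closer to a witness in Hamming distance than a random string does [Feige et al., 2000]. Sheldon and Young sharpened these results [Sheldon and Young, 2013]. For directed Hamiltonian cycles, written as edge indicator strings of length N, they show that distance N/2 − N^ε is hard to attain. Theorem 1 deals with outputs in which the proportion of correct edges tends to zero. The pruning in Lemma 2 follows their elimination of candidate witnesses and earlier work on membership comparable sets [Ogihara, 1995; Sivakumar, 1999]. We claim no novelty for that technique.

Recent work on exact algorithms reduces a TSP problem to a list of 2^{O((n/r) log r)}n^{O(1)} subgraphs with O(nr) edges each [arXiv:2612.27184, Lemma 3.1]. For r proportional to n, this is a polynomial list of sparse graphs, as in Lemma 5. We need graphs defined by potentials, as this is what allows Lemma 7 to replace the list by a single small set of edges.

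Thomassen proved that enough chords force a second Hamiltonian cycle in regular undirected graphs [Thomassen, 1998]. Lemma 3 is a dense directed statement of the same kind. The process in Lemma 4 is modelled on the auction algorithm [Bertsekas, 1988]. The enumeration in Lemma 5 is a form of exhaustive sampling [Arora et al., 1999].

Hougardy and Schroeder give practical rules for eliminating edges that lie in no optimal tour [Hougardy and Schroeder, 2014]. Eliáš, Grandoni, Polak and Vercesi turn a prediction of the optimal edges into a tour whose quality depends on the error of the prediction [Eliáš et al., 2026]. Our results concern how many optimal edges an efficient prediction can be guaranteed to contain.

## 9 Conclusion

We have determined how many edges must be returned to capture a fixed fraction α of the backbone. For non-empty backbones with at least (1 − δ)n edges, and assuming NP ≠ RP, the answer for randomized polynomial time procedures is Θ(α(α + δ)n²) in expectation. The lower bound holds for deterministic procedures assuming only P ≠ NP. Blind guessing is thus optimal up to a constant factor when the backbone may be small. It is not optimal when the backbone is nearly complete and α is small.

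Several questions remain. Our procedure is randomized, and the degree of its running time grows as α + δ shrinks, so it is not a practical heuristic. We do not know whether a deterministic procedure can match the bound. Nor do we know whether Theorem 1(b) is tight for short lists: can O(n) edges, chosen in polynomial time, capture Ω(√n) edges of a unique optimal tour? Finally, our hard problems are metric, and we have not settled the corresponding questions for cities in the plane.
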